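\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mw}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\Lb}{\bar L}

\begin{document}
\title{Optimal estimation of a random environment\\ by a walk with a feedback force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer acts on a random walk in an i.i.d. uniformly elliptic environment on $\Z$ through a force, which may depend on the past of the walk. From $T$ steps, the observer wants to estimate the cumulative distribution function $F$ of the environment, assumed $\gamma$-H\"older with $\gamma\ge1$. Under a constant force, there is a trade-off between reaching many sites and returning often to each of them. We show that feedback separates these two effects. Let $\kl$ and $\ku$ be the smallest and largest Kesten exponents available in a compact interval of forces. At a point $u$ where the density $f$ is positive and continuous, the exponent of the local minimax rate is
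$(\ku\wedge1)\,\gamma/(2\gamma+(2\kl-1)_+)$.
For the uniform loss, it is the minimum of this number and $\gamma/(2\gamma+1)$. When the force is unrestricted, the local minimax root mean square error at $u$ is equivalent to $\sqrt2\,z_*u(1-u)f(u)\log T/(\gamma\sqrt T)$, where $z_*=1.3069\ldots$ is Davis's constant.
\end{abstract}

\noindent{\small{\bf Keywords and phrases:} random walk in random environment, non-parametric estimation, sequential design, minimax lower bounds, square root boundary.}

\section{Introduction}

Random walks in random environment (RWRE) on $\Z$ go back to a model of DNA due to Chernov \cite{Che}. Their statistical study is largely motivated by unzipping experiments \cite{BCMM,AD}. There, the walk is the position of the fork between two strands, and its drift is set by a force that the experimenter applies.

The estimation of the distribution $\nu$ of the environment from one trajectory started with \cite{AE}, and parametric models were treated in \cite{CFLLM,FLM}. Diel and Lerasle \cite{DL} gave the first non-parametric risk bounds for the cumulative distribution function (c.d.f.) $F$ of $\nu$. Their method was extended to densities in \cite{HLM}. For a transient walk with Kesten exponent $\kappa$ and a $\gamma$-H\"older c.d.f., $\gamma\le2$, the rate of \cite{DL} after $T$ steps is $T^{-(\kappa\wedge1)\gamma/(2\gamma+4\kappa)}$ up to logarithms. They left its optimality open. They also noticed that it is best at $\kappa=1$, and interpreted this as a trade-off: a slow walk meets few sites, and a fast walk learns little about each.

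This paper asks whether that trade-off belongs to the estimation problem or only to the way the walk moves. We let the observer choose the force at each step in an interval $\Lambda$, knowing the past, and we optimize over both the protocol and the estimator. Throughout, the environment is uniformly elliptic, $\gamma\ge1$, and risks are minimax over small H\"older neighborhoods of a distribution whose density is positive and continuous at a point $u$.

Let $\kl$ and $\ku$ be the extreme Kesten exponents produced by constant forces in a compact $\Lambda$. Theorem~\ref{thm:rates} shows that the optimal exponent for $F(u)$ is
\[
(\ku\wedge1)\times\frac{\gamma}{2\gamma+(2\kl-1)_+}\enspace.
\]
The first factor involves only the fastest walk and the second only the slowest. So the observer can have the range of the first and the traps of the second at once. No constant force gives an exponent above $\gamma/(2\gamma+1)$, while switching between two suitable forces gives $1/2$. For the uniform loss, the exponent is capped at $\gamma/(2\gamma+1)$. For this loss, the walk with $\kappa=1$ therefore has the best exponent among all feedback protocols.

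For an unrestricted force, Theorem~\ref{thm:exact} gives the rate $\log T/\sqrt T$ with its exact constant. The protocols approaching it leave a site when its steps cross a square root boundary of height $z_*=1.3069\ldots$ Theorem~\ref{thm:tail} shows that the value $\kappa=1$ reappears here. Every protocol reaching this rate visits on average $T^{1+o(1)}/M$ sites at least $M$ times, for each $M=T^s$ with $s<1/\gamma$.

The closest results outside RWRE concern populations of coins that can be accessed freely. Minimax rates for a mixing density with prescribed numbers of tosses are found in \cite{LK}. Adaptive sampling is studied in \cite{LV,WBHJT}, and recently in \cite{Rep,Cur} for the Wasserstein loss and for convex functionals. In nested simulation, Giles and Haji-Ali \cite{GH}, building on \cite{BDM}, estimate a threshold probability to accuracy $\eps$ at cost $O(\eps^{-2}\log^2\eps)$. This is the order of the upper bound in Theorem~\ref{thm:exact}, and we borrow their multilevel decomposition with early stopping. A walk, however, has no free access to the sites. With a bounded force, it can be held only where the environment provides a trap, and it has to escape all the other traps on its way. Even with an unrestricted force, the nearest neighbor constraint changes the optimal constant.

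Section~\ref{sec:setting} describes the model and states the theorems. Section~\ref{sec:info} bounds the information carried by a trajectory. Section~\ref{sec:cdf} constructs the protocols and the estimators. The longer arguments are gathered in Section~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

The environment $\omega=(\omega_x)_{x\in\Z}$ is i.i.d. with distribution $\nu$ on $(0,1)$, and $\rho_x=(1-\omega_x)/\omega_x$. A force $\lambda\in\R$ replaces $\rho_x$ by $e^{-\lambda}\rho_x$, that is, it replaces $\omega_x$ by
\[
\omega_x^\lambda=\frac{\omega_xe^\lambda}{\omega_xe^\lambda+1-\omega_x}\enspace.
\]
Fix an interval $\Lambda\subset\R$. Let $\F_t$ be generated by the positions $S_0=0,S_1,\dots,S_t$ and by an auxiliary random variable of known law, independent of $\omega$. A \emph{protocol} is a sequence of $\F_t$-measurable forces $\lambda_t\in\Lambda$. Given $\omega$, the walk makes steps $\pm1$ with
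\[
\P_\omega(S_{t+1}=S_t+1\mid\F_t)=\omega_{S_t}^{\lambda_t}\enspace.
\]
The annealed law is denoted by $\P^\nu$. An estimator $\widehat F_T$ is $\F_T$-measurable, and $m_x=\#\{t<T:S_t=x\}$. The usual RWRE is the case $\Lambda=\{0\}$.

For $\gamma\ge1$, put $k_\gamma=\lceil\gamma\rceil-1$. The norm $\|F\|_\gamma$ is the sum of the uniform norms of $F,\dots,F^{(k_\gamma)}$ and of the $(\gamma-k_\gamma)$-H\"older constant of $F^{(k_\gamma)}$. We work around a distribution $\nu_0$ with c.d.f. $F_0$ such that, for some $\iota>0$, $\gamma\ge1$ and $u\in(0,1)$,
\begin{equation}\label{H}\tag{$\mathbf H$}
\begin{cases}
\nu_0([\iota,1-\iota])=1,\quad \|F_0\|_\gamma<\infty,\\
\text{the density $f_0$ of $\nu_0$ is continuous and positive at $u$.}
\end{cases}
\end{equation}
Let $\V_\delta$ be the set of distributions on $[\iota,1-\iota]$ whose c.d.f. satisfies $\|F-F_0\|_\gamma\le\delta$.

The function $\lambda^*(s)=s^{-1}\log\E^{\nu_0}[\rho_0^s]$, with $\lambda^*(0)=\E^{\nu_0}[\log\rho_0]$, is continuous and strictly increasing on $\R$. Let $\kappa(\cdot)$ be its inverse, extended by $\pm\infty$ beyond its range. Thus $\E^{\nu_0}[(e^{-\lambda}\rho_0)^{\kappa(\lambda)}]=1$ when $\kappa(\lambda)$ is finite. Under the constant force $\lambda$, the walk is recurrent if $\kappa(\lambda)=0$, and otherwise transient in the direction given by the sign of $\kappa(\lambda)$. We use the following result of Kesten, Kozlov and Spitzer \cite{KKS}, which applies under \eqref{H}: if $\kappa=\kappa(\lambda)\in(0,1)$, the hitting time of $n$ divided by $n^{1/\kappa}$ converges in law to a positive random variable.

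For a compact $\Lambda$, define $\kl=\min_{\Lambda}|\kappa|$, $\ku=\max_{\Lambda}|\kappa|$ and
\[
\alpha=(\ku\wedge1)\,\frac{\gamma}{2\gamma+(2\kl-1)_+},\qquad
\alpha_\infty=\alpha\wedge\frac{\gamma}{2\gamma+1}\enspace,
\]
with $\alpha=0$ if $\kl=\infty$. Our first main result identifies these numbers as the minimax exponents.

\begin{theorem}\label{thm:rates}
Suppose that \eqref{H} holds and that $\Lambda$ is a compact interval.
\begin{enumerate}
\item For any $0<\beta<\alpha$, there exist $\delta>0$ and, for each $T$, a protocol and an estimator such that
\[
\sup_{\nu\in\V_\delta}\P^\nu\big(|\widehat F_T-F(u)|>T^{-\beta}\big)\xrightarrow[T\to\infty]{}0\enspace.
\]
\item For any $\beta>\alpha$, any $\delta>0$ and all large $T$, every protocol and every estimator satisfy
\[
\sup_{\nu\in\V_\delta}\P^\nu\big(|\widehat F_T-F(u)|>T^{-\beta}\big)\ge\frac13\enspace.
\]
\end{enumerate}
Both statements hold for the loss $\|\widehat F_T-F\|_\infty$, with $\alpha_\infty$ in place of $\alpha$.
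\end{theorem}

\begin{remark}
When $\Lambda$ is a single point, $\alpha=\alpha_\infty=(\kappa\wedge1)\gamma/(2\gamma+(2\kappa-1)_+)$ with $\kappa=\kl=\ku$. This is largest at $\kappa=1$, where it equals $\gamma/(2\gamma+1)$. With feedback, $\alpha=1/2$ if and only if $\Lambda$ contains $[\lambda^*(1/2),\lambda^*(1)]$ or $[\lambda^*(-1),\lambda^*(-1/2)]$. For example, take the uniform distribution on $[0.3,0.9]$ simulated in \cite{DL}, with $\gamma=1$. Every constant force has exponent at most $1/3$, while $\Lambda=[-0.33,-0.18]$ gives $\alpha=1/2$.
\end{remark}

Let $\varphi$ be the standard normal density and
\begin{equation}\label{eq:D}
D(z)=e^{-z^2/2}\int_0^ze^{s^2/2}\,ds=\int_0^\infty\frac{\varphi(s-z)-\varphi(s+z)}{s}\,ds\enspace.
\end{equation}
The two expressions agree because both solve $D'=1-zD$ with $D(0)=0$. The function $h_*(z)=e^{z^2/2}D'(z)$ is even, with $h_*(0)=1$ and $h_*''(z)=-e^{z^2/2}$. It has a unique positive zero $z_*=1.3069\ldots$, and
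\[
\max_\R|D|=D(z_*)=1/z_*\enspace.
\]
The number $z_*$ is also the best constant in Davis's inequality $\E|B_\tau|\le z_*\E\sqrt\tau$ for Brownian stopping times \cite{Dav}. Our second main result concerns
\[
\mathcal R_T(\delta)=\inf\ \sup_{\nu\in\V_\delta}\E^\nu\big[(\widehat F_T-F(u))^2\big]^{1/2}\enspace,
\]
where the infimum is over all protocols and estimators.

\begin{theorem}\label{thm:exact}
Suppose that \eqref{H} holds and that $\Lambda=\R$. Then
\[
\lim_{\delta\to0}\liminf_{T\to\infty}\frac{\sqrt T\,\mathcal R_T(\delta)}{\log T}
=\lim_{\delta\to0}\limsup_{T\to\infty}\frac{\sqrt T\,\mathcal R_T(\delta)}{\log T}
=\frac{\sqrt2\,z_*}{\gamma}\,u(1-u)f_0(u)\enspace.
\]
\end{theorem}

\begin{theorem}\label{thm:tail}
Suppose that \eqref{H} holds, that $\Lambda=\R$, and let $\delta>0$. If a sequence of protocols and estimators satisfies $\sup_{\V_\delta}\E^\nu[(\widehat F_T-F(u))^2]=O(\log^2T/T)$, then for every $s\in[0,1/\gamma)$,
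\[
\E^{\nu_0}\big[\#\{x:m_x\ge T^s\}\big]=T^{1-s+o(1)}\enspace.
\]
\end{theorem}

\begin{remark}
A transient RWRE visits a proportion of order $M^{-\kappa}$ of the sites at least $M$ times, see \cite{KKS,DL}. Theorem~\ref{thm:tail} says that a rate optimal protocol must reproduce this law with $\kappa=1$.
\end{remark}

\begin{remark}
As usual in local minimax statements, our procedures may depend on $\nu_0$, $\gamma$ and $\delta$, and in Theorem~\ref{thm:rates} on $\beta$. In contrast with \cite{DL}, we do not treat adaptation, non-elliptic environments, or $\gamma<1$.
\end{remark}

\section{Information carried by the trajectory}\label{sec:info}

The bounds of this section hold for every protocol. Below, $c$ and $C$ are positive constants that depend neither on $T$ nor on the protocol.

Put $\vartheta_x=\log\frac{\omega_x}{1-\omega_x}-\log\frac u{1-u}$, so that $F(u)=\P^\nu(\vartheta_0\le0)$. Let $p_0$ be the density of $\vartheta_0$ under $\nu_0$. Then $p_0(0)=u(1-u)f_0(u)$. Fix $d\in(0,1]$ such that $p_0\ge p_0(0)/2$ on $[-2d,2d]$.

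A \emph{perturbation} is a smooth function $g$ supported in $[-d,d]$, with $\int g=0$ and $|g|\le p_0(0)/4$. The density $p_0+g$ defines a distribution on $[\iota,1-\iota]$. The change of variable being smooth, this distribution is in $\V_\delta$ as soon as the primitive of $g$ has $\gamma$-H\"older norm at most $c\delta$.

Let $L_x(y)$ be the product, over the times $t<T$ with $S_t=x$, of the probability of the observed step under the force $\lambda_t$ when $\vartheta_x=y$. Each factor is a logistic function of $\pm y$. Hence $\ell_x=\log L_x$ satisfies
\begin{equation}\label{eq:ell}
-m_x/4\le\ell_x''\le0,\qquad|\ell_x^{(j)}|\le C_jm_x\quad(j\ge1)\enspace.
\end{equation}
Let $p$ be of the form $p_0$ plus a perturbation. When $\vartheta_0$ has density $p$, the likelihood of the trajectory is $\prod_x\int pL_x$. Given $\F_T$, the $\vartheta_x$ are independent with densities $p\Lb_x$, where $\Lb_x=L_x/\int pL_x$.

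\begin{lemma}\label{lem:info}
Let $g$ be bounded and supported in $[-d,d]$, with $\int g=0$, and put $G_x=\int g\Lb_x$. The Fisher information of the model $p+\theta g$ at $\theta=0$ is $\sum_x\E[G_x^2]$. If $p=p_0$ and $g$ is a perturbation, this sum also bounds the Kullback divergence $\mathrm{KL}(g)$ of the law of the trajectory under $p_0$ with respect to its law under $p_0+g$. The same holds if $T$ is replaced by a bounded stopping time.
\end{lemma}

\begin{proof}
The variable $G_x$ is the final value of the bounded martingale $\E[(g/p)(\vartheta_x)\mid\F_t]$. This martingale starts from $0$ and moves only when the walk leaves $x$. So the $G_x$ are centered and orthogonal, and the score is $\sum_xG_x$. In the second statement, $|G_x|\le1/2$ and $\mathrm{KL}(g)=-\sum_x\E\log(1+G_x)\le\sum_x\E[G_x^2-G_x]$.
\end{proof}

\begin{lemma}\label{lem:post}
If $m_x\ge1$, $|y|\le d$ and $j\ge0$, then
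\[
\Lb_x(y)\le C\sqrt{m_x}\,e^{-c|\ell_x'(y)|/\sqrt{m_x}},\qquad
\Lb_x^{(j)}(y)^2\le C_j\,m_x^{j+1/2}\,\Lb_x(y)\enspace.
\]
\end{lemma}

\begin{proof}
Let $t$ have the sign of $\ell_x'(y)$, with $d/2\le|t|\sqrt{m_x}\le d$. By \eqref{eq:ell}, $L_x(y+t)\ge L_x(y)e^{|t\ell_x'(y)|-d^2/8}$. Integrating against $p(y+t)\,dt$ gives the first bound. By \eqref{eq:ell} again, $|\Lb_x^{(j)}|\le C_j(|\ell_x'|+\sqrt{m_x})^j\Lb_x$. Square this and apply the first bound to one of the two factors $\Lb_x$.
\end{proof}

The next lemma shows that a bump of width $h$ is seen mostly through sites that fall in the bump and are visited at least about $h^{-2}$ times.

\begin{lemma}\label{lem:bump}
Let $k\ge1$ and let $\psi$ be smooth and supported in $[-1,1]$, with $\psi^{(k-1)}(0)=1$. Let $I=[y_0-h,y_0+h]\subset[-d,d]$ and $g(y)=\Delta h^{-1}\psi^{(k)}((y-y_0)/h)$, where $0<\Delta\le c(\delta\wedge1)h^\gamma$. Then $p_0+g$ defines an element of $\V_\delta$, it changes $\P(\vartheta_0\le y_0)$ by $\Delta$, and
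\[
\mathrm{KL}(g)\le C\frac{\Delta^2}{h^2}\sum_x\E^{\nu_0}\big[(1\wedge h^2m_x)^k\,\one_{\vartheta_x\in I}\big]\enspace.
\]
This also holds for a trajectory stopped at a bounded stopping time.
\end{lemma}

\begin{proof}
The first two claims follow by scaling. Note that $\int_I\Lb_x\le C\P^{\nu_0}(\vartheta_x\in I\mid\F_T)\le C$. Hence $G_x^2\le C\Delta^2h^{-2}\int_I\Lb_x$. Alternatively, integrate by parts $k$ times, then use the Cauchy--Schwarz inequality and Lemma~\ref{lem:post}:
\[
G_x^2\le C\Delta^2h^{2k-1}\int_I(\Lb_x^{(k)})^2\le C\Delta^2h^{-2}(h^2m_x)^{k+1/2}\int_I\Lb_x\enspace.
\]
Take the smaller of the two bounds and apply Lemma~\ref{lem:info}.
\end{proof}

For an unrestricted force, the least favorable perturbation is spread over all scales. Let $\chi:\R\to[0,1]$ be smooth and supported in $[s_1,s_2]\subset(0,1/\gamma)$, and define
\begin{equation}\label{eq:gT}
g_T(y)=\frac1y\,\chi\Big(\frac{\log(1/y^2)}{\log T}\Big)\enspace.
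\end{equation}
This function is odd and supported in $\{T^{-s_2/2}\le|y|\le T^{-s_1/2}\}$. Since $|g_T^{(j)}(y)|\le C_j|y|^{-j-1}$, its primitive has H\"older norm $O(T^{\gamma s_2/2})=o(\sqrt T)$. Fix $K>0$. For large $T$ and $|\theta|\le K/\sqrt T$, the density $p_\theta=p_0+\theta g_T$ therefore defines an element of $\V_\delta$. Moreover, $\|p_\theta-p_0\|_\infty\to0$ and
\begin{equation}\label{eq:shift}
F_\theta(u)=F_0(u)-\theta\,\frac{\log T}{2}\int\chi\enspace.
\end{equation}

\begin{lemma}\label{lem:sharp}
Uniformly over protocols and over $|\theta|\le K/\sqrt T$, the Fisher information of the model $(p_\theta)$ is at most $(1+o(1))\,T/(8z_*^2p_0(0)^2)$.
\end{lemma}

Lemma~\ref{lem:sharp} is proved in Section~\ref{sec:proofsharp}.

\section{Estimation of the distribution function}\label{sec:cdf}

We call \emph{tosses} the steps taken from a given site under the force $0$. Let $R_m$ be the number of right steps among the first $m$ tosses. An order statistics argument gives the identity, also used in \cite{DL},
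\begin{equation}\label{eq:beta}
\P^\nu(R_M<l)=\E[F(U_{l})],\qquad U_l\sim\mathrm{Beta}(l,M+1-l)\enspace.
\end{equation}
Combining several values of $l$ exploits any regularity $\gamma$.

\begin{lemma}\label{lem:bias}
For large $M$ and $v$ in a compact subset of $(0,1)$, there is a function $\Psi_{M,v}$, bounded by $C$, such that $\Psi_{M,v}(r)=\one_{r<Mv}$ when $|r-Mv|\ge C\sqrt M$, and for every $\nu$,
\[
|\E^\nu[\Psi_{M,v}(R_M)]-F(v)|\le C\|F\|_\gamma M^{-\gamma/2}\enspace.
\]
\end{lemma}

\begin{proof}
Put $l_i=\lfloor Mv\rfloor+i\lceil\sqrt M\rceil$ and $\zeta_i=\sqrt M(U_{l_i}-v)$ for $0\le i\le k_\gamma$. Uniformly in $v$, the moments of $\zeta_i$ converge to those of $\mathcal N(i,v(1-v))$. The $j$-th limiting moment is a monic polynomial of degree $j$ in $i$. So the determinant of $(\E[\zeta_i^j])_{0\le i,j\le k_\gamma}$ tends to a non-zero Vandermonde determinant, and there are bounded $c_i$ with $\sum_ic_i\E[\zeta_i^j]=\one_{j=0}$. Take $\Psi_{M,v}(r)=\sum_ic_i\one_{r<l_i}$ and use Taylor's formula in \eqref{eq:beta}.
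\end{proof}

Changing the origin of forces amounts to replacing $\omega_x$ by $\omega_x^\lambda$ for a fixed $\lambda$. This is a smooth increasing change of variable. It preserves both losses and $p_0(0)$, and changes H\"older norms by bounded factors. We use it freely.

\subsection{Bounded forces}\label{sec:bounded}

Assume $\alpha>0$. By reflection and translation, suppose that $\max\Lambda=0$ and $\ku=\kappa(0)>0$. Choose $\lambda_-\in\Lambda$ such that $\kappa_-=\kappa(\lambda_-)$ lies in $(0,\infty)$ and $(2\kappa_--1)_+=(2\kl-1)_+$. Only the forces $0$ and $\lambda_-$ will be used.

Fix $0<\beta<\alpha$ in the pointwise problem and $0<\beta<\alpha_\infty$ in the uniform problem. Fix also a small $\eps>0$. Let $M=2^J$ be the first power of $2$ above $T^{2\beta/\gamma}$, so that $M\le T$ for large $T$. Put
\[
b=\lceil T^\eps\rceil,\quad b_0=\lceil\log^2T\rceil,\quad n_j=\lceil T^{2\beta}2^{j(\kappa_--1/2)}\rceil,\quad n=\sum_{j=0}^Jn_j\enspace.
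\]
The sites $4b,8b,\dots,4bn$ are called \emph{stations}, and $n_j$ of them are given the level $j$. For a sequence of tosses and $0\le j\le J$, define
\[
\A_j(v)=\big\{|R_{2^i}-2^iv|\le2^{i/2}\log T\ \text{ for all }0\le i<j\big\}\enspace.
\]

The walk travels from one station to the next under the force $0$. A station $x$ is \emph{accepted} if at most $b$ steps separate the first visits to $x-b_0$ and to $x$. This test tends to discard stations with a deep valley just behind them. At an accepted station of level $j$, we run a \emph{trial}, which repeats the following.
\begin{itemize}
\item Toss at $x$.
\item After a left step, keep the force $0$ until the walk returns to $x$.
\item After a right step, apply $\lambda_-$ until the walk returns to $x$. If it has not returned after $b$ steps, end the trial.
\end{itemize}
The trial is \emph{complete}, and ends, when $2^j$ right excursions have returned. In the pointwise problem, it also ends at the first return to $x$ at which the tosses show that $\A_j(u)$ fails. Left excursions are never interrupted, because this would make the loss of a station informative about $\omega_x$.

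Let $H_j=\one\{R_{2^j}-2^jv<-2^{j/2}\log T\}$ for $j<J$, and $H_J=\Psi_{M,v}(R_M)$. Consider the complete trials of level $j$ on which $\A_j(v)$ holds. Let $\hat h_j$ be the average of $H_j$ over these trials and, for $j<J$, let $\hat c_j$ be the average of $\one_{\A_{j+1}(v)}$. Empty averages are $0$. The estimator has the product form of Kaplan and Meier \cite{KM}:
\[
\widehat F(v)=\sum_{j=0}^J\hat h_j\prod_{i<j}\hat c_i\enspace.
\]
We take $v=u$ in the pointwise problem and $v\in T^{-1}\Z\cap[\iota/2,1-\iota/2]$ in the uniform problem.

Write $X\preceq Y$ if $X\le T^{C\eps}Y$ for large $T$, uniformly on $\V_\delta$, with $C$ independent of $\eps$.

\begin{lemma}\label{lem:protocol}
For every small enough $\eps$, there is $\delta>0$ such that the following holds with probability tending to $1$ uniformly on $\V_\delta$. The protocol ends before time $T$, and $|\widehat F(v)-F(v)|\preceq T^{-\beta}$ for all the above values of $v$.
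\end{lemma}

Lemma~\ref{lem:protocol} is proved in Section~\ref{sec:proofprotocol}.

\subsection{Unrestricted forces}\label{sec:unbounded}

Choose the origin of forces so that $u=1/2$. The tosses at a site are then $\pm1$ with mean $a=\tanh(\vartheta_x/2)$. Write $\P_a$ for their law and $X_m=2R_m-m$ for their partial sums. On $\V_\delta$, the density of $a$ is at most $w$, defined on $[-1,1]$ as its density under $\nu_0$ plus $C\delta$. The function $w$ is bounded and continuous at $0$, and $w(0)=2p_0(0)+C\delta$. Put
\[
\Mw[\,\cdot\,]=\int_{-1}^1\E_a[\,\cdot\,]\,w(a)\,da\enspace.
\]

A \emph{probe} is a bounded, possibly randomized, stopping time $\tau$ of the tosses, together with a bounded output $Y$ known at time $\tau$. It \emph{represents} the function $a\mapsto\E_a[Y]$, and its \emph{price} is $(\Mw[Y^2]\,\Mw[\tau+1])^{1/2}$.

Prices add. Given finitely many probes with non-zero outputs, run the $i$-th one with probability $q_i$ proportional to $(\Mw[Y_i^2]/\Mw[\tau_i+1])^{1/2}$ and output $Y_i/q_i$. The resulting probe represents the sum of the functions, and its price is the sum of the prices. This randomization of levels is that of \cite{RG}.

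\begin{lemma}\label{lem:probe}
For any $\eps>0$ and all large $M$, the function $a\mapsto1-2\E_a[\Psi_{M,1/2}(R_M)]$ is represented by a probe with $\tau\le M$ and price at most $(1+\eps)z_*w(0)\log M$.
\end{lemma}

This probe is constructed in Section~\ref{sec:proofprobe}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:sharp}}\label{sec:proofsharp}

Here $\Lb_x$ and expectations refer to $p=p_\theta$, and $G_x=\int g_T\Lb_x$. We first bound the contribution of one site. We then show that informative sites take asymptotically at most half of the time.

\subsubsection{Control of one site}

Lemma~\ref{lem:post} gives $|\Lb_x'|\le Cm_x$ on $[-d,d]$. Since $g_T$ is odd, $|G_x|\le CT^{-s_1/2}m_x$. Also $|G_x|\le C\|g_T\|_\infty$. Therefore
\begin{equation}\label{eq:crude}
G_x^2\le C\min(T^{-s_1}m_x^2,\ T^{s_2})\enspace.
\end{equation}
Given $c_0>0$, call $x$ \emph{critical} if $m_x\ge T^{s_1/2}$ and $\Lb_x(0)\ge c_0\sqrt{m_x}$. We claim that for every $\eta>0$ there is $c_0>0$ such that, for large $T$, all $|\theta|\le K/\sqrt T$ and all trajectories,
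\begin{equation}\label{eq:site}
G_x^2\le m_x\Big(\eta+\frac{\one\{x\text{ is critical}\}}{4z_*^2p_0(0)^2}\Big)\enspace.
\end{equation}

Suppose not, and take counterexamples with $T\to\infty$ and $c_0\to0$. Drop the index $x$. By \eqref{eq:crude}, eventually $m\ge T^{s_1/2}$. Put $\varrho(s)=\Lb(s/\sqrt m)/\sqrt m$, so that
\[
\frac G{\sqrt m}=\int_0^{d\sqrt m}\chi\Big(\frac{\log m-2\log s}{\log T}\Big)\frac{\varrho(s)-\varrho(-s)}s\,ds\enspace.
\]
On $[-d\sqrt m,d\sqrt m]$, the functions $\varrho$ and $\varrho'$ are bounded and $\int\varrho\le C$. So the integrand is bounded, and the region $s\ge s_0$ contributes at most $C/s_0$. We may therefore pass to pointwise limits in the integral. Along a subsequence, $\varrho(0)$ converges, and the factor $\chi(\cdot)$ converges to a constant in $[0,1]$ independent of $s$.

By Lemma~\ref{lem:post}, $(\log\varrho)'$ is bounded at any point where $\varrho$ is bounded below. Also $|(\log\varrho)''|\le1/4$. Hence, if $\varrho(0)\to0$, then $\varrho\to0$ pointwise and $G^2/m\to0$, a contradiction.

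Otherwise, the site is eventually critical and $\ell'(0)/\sqrt m$ is bounded. By \eqref{eq:ell}, along a further subsequence,
\[
\varrho(s)\to\varrho_0e^{\mu s-js^2/2}\qquad\text{with }\varrho_0>0,\ 0\le j\le1/4\enspace.
\]
We have $\int p_\theta(s/\sqrt m)\varrho(s)\,ds=1$. By Fatou's lemma, the limit has mass at most $1/p_0(0)$. Thus $j>0$, and the limit is a multiple of a normal density with variance $1/j$. By \eqref{eq:D},
\[
\lim\frac{|G|}{\sqrt m}\le\frac{\sqrt j\,\max|D|}{p_0(0)}\le\frac1{2z_*p_0(0)}\enspace.
\]
This is again a contradiction, and \eqref{eq:site} is proved.

\subsubsection{Control of adjacent critical sites}

Let $N$ be the number of $t<T-1$ such that $S_t$ and $S_{t+1}$ are both critical. Then
\begin{equation}\label{eq:half}
2\sum_{x\text{ critical}}m_x\le T+1+N\enspace.
\end{equation}
Let $Z_x(t)$ and $Q_x(t)$ denote $\Lb_x(0)\Lb_{x+1}(0)$ and $\sqrt{(m_x\vee1)(m_{x+1}\vee1)}$, computed from the first $t$ steps. The process $Z_x$ is a martingale, since it is the likelihood ratio of the model in which $\vartheta_x=\vartheta_{x+1}=0$. Lemma~\ref{lem:post} gives $Z_x\le CQ_x$. The process $Q_x$ is non-decreasing and grows by a factor at most $\sqrt2$ per step.

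Put $r_0=T^{s_1/2}$. If $x$ and $x+1$ are critical, the edge between them contributes at most $2Q_x(T)\le2c_0^{-2}Z_x(T)$ to $N$. Hence
\[
\E[N]\le2c_0^{-2}\sum_xe_x,\qquad e_x=\E\big[Z_x(T)\one_{Q_x(T)\ge r_0}\big]\enspace.
\]
For $2\le r\le r_0$, optional stopping at the first time $Q_x\ge r$ gives
\[
e_x\le Cr\,\P(Q_x(T)\ge r)\enspace.
\]
Divide by $r$ and integrate over $[2,r_0]$. This yields $e_x\log(r_0/2)\le C\E[m_x+m_{x+1}]$. Summing over $x$, we get $\E[N]=O(T/\log T)$.

By Lemma~\ref{lem:info}, \eqref{eq:site} and \eqref{eq:half}, the Fisher information is at most $\eta T+(1+o(1))T/(8z_*^2p_0(0)^2)$. As $\eta$ is arbitrary, the lemma follows.

\subsection{Proof of Lemma \ref{lem:protocol}}\label{sec:proofprotocol}

We first run the protocol without time limit. Attach to each station $x$ its acceptance indicator, an infinite sequence of tosses, and an infinite sequence indicating which right excursions return in time. By the strong Markov property, these objects are independent given $\omega$. Their laws depend on the environment in $[x-b_0-b,x)$, at $x$, and in $(x,x+b]$ respectively. All these sets are disjoint. So the objects are independent under $\P^\nu$, with laws that do not depend on the station.

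\subsubsection{Probability of holding the walk}

Let $q$ be the quenched probability that a right excursion does not return in time, and put $\pi_m=\E^\nu[(1-q)^m]$. We show that, for $\delta$ small enough,
\begin{equation}\label{eq:pi}
m^{-\kappa_-}\preceq\pi_m\preceq m^{-\kappa_-}\qquad(1\le m\le T)\enspace.
\end{equation}
Put $V_k=\sum_{i=1}^k(\log\rho_{x+i}-\lambda_-)$ and $W=\sum_{k\ge0}e^{V_k}$. Under the force $\lambda_-$, the walk started at $x+1$ never reaches $x$ with probability $1/W$. So $q\ge1/W$, and $\pi_m\le Cm^{-s}\E^\nu[W^s]$ for $s=\kappa_--\eps$. For small $\delta$ we have $\sup_{\V_\delta}\E^\nu[e^{sV_1}]<1$. Then $\E^\nu[W^s]$ is bounded, by subadditivity if $s\le1$ and by Minkowski's inequality otherwise. This gives the upper bound.

For the lower bound, tilt the law of each increment of $V$ by $e^{\kappa_-V_1}/\phi_\nu$, where $\phi_\nu=\E^\nu[e^{\kappa_-V_1}]=1+O(\delta)$. The tilted increments are bounded. Their mean $\mu_\nu$ is positive at $\nu_0$ by strict convexity, hence bounded below on $\V_\delta$ for small $\delta$. Let $k_0=\lceil(\log m+\eps\log T)/\mu_\nu\rceil\le C\log T$ and
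\[
\mathcal E=\Big\{\max_{k\le k_0}|V_k-k\mu_\nu|\le\frac\eps4\log T\Big\}\enspace.
\]
By Kolmogorov's inequality, $\mathcal E$ has tilted probability at least $1/2$ for large $T$. Taking $\delta\le\eps$,
\[
\P^\nu(\mathcal E)\ge c\,\phi_\nu^{k_0}(mT^{5\eps/4})^{-\kappa_-}\ge T^{-C\eps}m^{-\kappa_-}\enspace.
\]
On $\mathcal E$, an excursion reaches $x+k_0+1$ with probability at most $e^{-V_{k_0}}\le T^{-3\eps/4}/m$. From any point of $[x+1,x+k_0]$, the mean exit time of this interval is at most
\[
C\sum_{1\le i\le k\le k_0}e^{V_i-V_k}\le Ck_0^2T^{\eps/2}\enspace.
\]
By the Markov property, the exit time exceeds $b$ with probability at most $\exp(-T^{\eps/3})$. So $q\le1/(2m)$ on $\mathcal E$, and $\pi_m\ge\P^\nu(\mathcal E)/2$. This proves \eqref{eq:pi}.

\subsubsection{Control of the error}

By Hoeffding's inequality, $|2^{-i}R_{2^i}-\omega_x|\le2^{-i/2}(\log T)/3$ for all $i\le J$, except with probability $O(e^{-c\log^2T})$. On this event, suppose that one of the tests defining $\A_J(v)$ fails. Then $R_M-Mv$ has the sign of the deviation in that test, and modulus at least $\sqrt M(\log T)/3$. Consequently $\sum_jH_j\one_{\A_j(v)}=\Psi_{M,v}(R_M)$ on this event.

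Put $h_j=\E^\nu[H_j\mid\A_j(v)]$ and $c_j=\P^\nu(\A_{j+1}(v)\mid\A_j(v))$. Define $e_J=h_J$ and $e_j=h_j+c_je_{j+1}$. Then $e_0=\E^\nu[\sum_jH_j\one_{\A_j(v)}]$, and Lemma~\ref{lem:bias} gives
\[
|e_0-F(v)|\le CT^{-\beta}\enspace.
\]
Define $\hat e_j$ in the same way from $\hat h_j$ and $\hat c_j$, so that $\hat e_0=\widehat F(v)$. Since $\hat h_j+\hat c_j\le1$ for $j<J$, the $\hat e_j$ are bounded by $C$. Moreover,
\[
\hat e_j-e_j=(\hat h_j-h_j)+(\hat c_j-c_j)\hat e_{j+1}+c_j(\hat e_{j+1}-e_{j+1})\enspace.
\]
With $P_j=\P^\nu(\A_j(v))$ and $\hat c_J=c_J=0$, it follows that
\[
|\hat e_0-e_0|\le C\sum_{j=0}^JP_j\big(|\hat h_j-h_j|+|\hat c_j-c_j|\big)\enspace.
\]

A station of level $j$ enters the averages exactly when it is accepted, its first $2^j$ right excursions return, and $\A_j(v)$ holds. These three events are independent, and we check below that the first has probability at least $1/2$. The number of terms is thus binomial with mean at least $N_j=n_j\pi_{2^j}P_j/2$. Given this number, the toss sequences are i.i.d. with their law conditioned on $\A_j(v)$. By the Chernoff and Hoeffding inequalities,
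\[
|\hat h_j-h_j|+|\hat c_j-c_j|\le C\log T/\sqrt{N_j}
\]
except with probability $O(e^{-c\log^2T})$. The bound is trivial when $N_j\le\log^2T$.

The density of $\nu$ is bounded, so $\P^\nu(R_m=r)\le C/(m+1)$ for all $r$. Hence
\begin{equation}\label{eq:Pj}
P_j\le C2^{-j/2}\log T\enspace.
\end{equation}
By \eqref{eq:pi} and the choice of $n_j$, we get $P_j/\sqrt{N_j}\preceq T^{-\beta}$. A union bound over $j$ and $v$ gives the announced error.

\subsubsection{Control of the duration}

Put $\sigma=(\ku\wedge1)\beta/\alpha$, and fix $s$ with $\sigma<s<\ku\wedge1$. By the definition of $\alpha$,
\begin{equation}\label{eq:n}
n\preceq T^{2\beta}M^{(\kappa_--1/2)_+}\preceq T^\sigma\enspace.
\end{equation}
Let $\mu$ be the reversible measure of the walk under the force $0$. For $y<x$, let $\Gamma_{y,x}$ be the quenched mean number of visits to $y$ on the way from $x-1$ to $x$. Then
\[
\Gamma_{y,x}=\frac{\mu(y)}{\mu(x)(1-\omega_x)}\le C\rho_{y+1}\cdots\rho_x\enspace.
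\]
For small $\delta$ we have $\sup_{\V_\delta}\E^\nu[\rho_0^s]<1$, so $\E^\nu[\Gamma_{y,x}^s]\le Ce^{-c(x-y)}$. By Jensen's inequality and subadditivity, the time needed to move $l$ sites to the right has $s$-th moment at most $Cl$. This has two consequences. A station is rejected with probability at most $Cb_0/b^s\to0$. The total travel time between trials has $s$-th moment at most $Cbn$, which is $o(T^s)$ for small $\eps$.

It remains to bound the time spent in trials. Let $\mathcal G$ be the event that $\sum_{y<x-b_0}\Gamma_{y,x}\le1$ at every station $x$. Its complement has probability at most $Cne^{-cb_0}\to0$. For $x-b_0\le y<x$, acceptance of $x$ requires a passage from $y$ to $x$ in at most $b$ steps. By reversibility, this has quenched probability at most $b\mu(x)/\mu(y)$. Therefore
\[
\P_\omega(x\text{ is accepted})\,\Gamma_{y,x}\le Cb\enspace.
\]
Let $\tau_x$ be the number of tosses that the trial at $x$ uses if it is run. On $\mathcal G$, the quenched mean time spent in this trial is at most $Cbb_0\E_\omega[\tau_x]$.

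By Wald's identity and ellipticity, $\E^\nu[\tau_x]$ is at most $C$ times the mean number of right tosses. A $k$-th right toss requires that $k-1$ right excursions return. In the pointwise problem, it also requires that all tests at times $2^i<k$ succeed, which is an independent event. By \eqref{eq:pi} and \eqref{eq:Pj}, at level $j$,
\[
\E^\nu[\tau_x]\preceq
\begin{cases}
\sum_{k\le2^j}k^{-\kappa_--1/2}\preceq2^{j(1/2-\kappa_-)_+}&\text{(pointwise problem)},\\[2pt]
\sum_{k\le2^j}k^{-\kappa_-}\preceq2^{j(1-\kappa_-)_+}&\text{(uniform problem)}.
\end{cases}
\]
Multiply by $n_j$, sum over $j$ and use \eqref{eq:n}. The mean time spent in trials on $\mathcal G$ is $\preceq T^\sigma$ in the first case, and $\preceq T^\sigma+T^{\beta(2\gamma+1)/\gamma}$ in the second. In both cases it is $o(T)$ for small $\eps$. Markov's inequality completes the proof.

\subsection{Construction of the probe and proof of Lemma \ref{lem:probe}}\label{sec:proofprobe}

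Given $X_n$, the first $n$ tosses are in uniformly random order. In particular, conditional expectations given $X_n$ of functions of these tosses do not depend on $a$.

\subsubsection{Screening}

For integers $n,k\ge1$, let $\tau_{n,k}$ be the first $m\le n$ with $|X_m|>2k(mn)^{1/4}$, or $\infty$ if there is none. Each value of $X_m$ has $\Mw$-measure at most $C/(m+1)$. Summing over $m$,
\begin{equation}\label{eq:scr1}
\Mw[\tau_{n,k}\wedge n+1]\le Ck\sqrt n\enspace.
\end{equation}
Moreover,
\begin{equation}\label{eq:scr2}
q_{n,k}(x):=\P(\tau_{n,k}=\infty\mid X_n=x)\ge1-Ck^{-2}\qquad\text{if }|x|\le k\sqrt n\enspace.
\end{equation}
To see this, condition on $X_n=x$ and put $\tilde X_m=X_m-mx/n$. Apply Doob's inequality to the martingale $\tilde X_m/(n-m)$ up to time $n/2$, and use time reversal afterwards. This gives $\E[\max_{m\le r}\tilde X_m^2]\le Cr$ for $r\le n$. If $\tau_{n,k}=m$, then $|\tilde X_m|>k(mn)^{1/4}$. A union bound over dyadic ranges of $m$ bounds the probability that this happens by $\sum_{2^i\le n}C2^i/(k^2\sqrt{2^in})\le Ck^{-2}$.

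Consider an output that depends only on $X_n$ and later tosses, and vanishes unless $|X_n|\le k\sqrt n$. For large $k$, it can be \emph{screened}: stop at $\tau_{n,k}$ with output $0$ if $\tau_{n,k}<\infty$, and otherwise divide the output by $q_{n,k}(X_n)$. The mean is unchanged for every $a$. By \eqref{eq:scr2}, the second moment is multiplied by at most $(1-Ck^{-2})^{-1}$. We deduce the following fact.

\medskip
\noindent{\bf (S)} \emph{If $|\Delta(z)|\le\eta(1+|z|)^{-3}$ at the possible values of $X_n/\sqrt n$, then $a\mapsto\E_a[\Delta(X_n/\sqrt n)]$ is represented by a probe with $\tau\le n$ and price at most $C\eta$.}
\medskip

Indeed, restrict $\Delta$ to $k-1\le|z|<k$ and screen with parameter $k\vee k_1$, for a large constant $k_1$. This probe has $\Mw[Y^2]\le C\eta^2k^{-6}/\sqrt n$. By \eqref{eq:scr1}, its price is at most $C\eta k^{-5/2}$, which is summable in $k$.

\subsubsection{The square root boundary}

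Under $\mathbf P_\mu$, let $B$ be a Brownian motion with drift $\mu$, and put $\mathbb M=\int_\R\mathbf P_\mu\,d\mu$. For an integer $A\ge2$, define
\[
\varsigma=\inf\{t\ge1:|B_t|\ge z_*\sqrt t\}\wedge A,\qquad Y=B_\varsigma-B_1\enspace,
\]
and $\mathsf c_A=\mathbb M[\varsigma-1]$, $\mathsf v_A=\mathbb M[Y^2]$.

We use the martingale method of \cite{Bre,She}. Since $h_*''-zh_*'+h_*=0$, the function $\sqrt t\,h_*(x/\sqrt t)$ is space-time harmonic. It vanishes on the boundary and lies in $[0,\sqrt t]$ inside. Optional stopping gives
\[
\sqrt t\,\mathbf P_0(\varsigma>t)\ge\mathbf E_0[h_*(B_1)_+]>0\qquad(1\le t<A)\enspace.
\]
Up to time $t$, the density of $\mathbb M$ with respect to $\mathbf P_0$ is $\sqrt{2\pi/t}\,e^{B_t^2/2t}$. Hence $\mathbb M(\varsigma>t)\ge c/t$ and $\mathsf c_A\ge c\log A$. On the other hand, $|Y|\le z_*(\sqrt\varsigma+1)\one_{\varsigma>1}$ and $\mathbb M(\varsigma>1)=2z_*$. Therefore
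\begin{equation}\label{eq:ratio}
\mathsf c_A\to\infty,\qquad\limsup_{A\to\infty}\mathsf v_A/\mathsf c_A\le z_*^2\enspace.
\end{equation}

For large $N$, put $n=\lfloor N/(2A)\rfloor$ and
\[
\varsigma_N=\inf\{m\ge n:|X_m|\ge z_*\sqrt m\}\wedge An,\qquad Y_N=(X_{\varsigma_N}-X_n)/\sqrt n\enspace.
\]
The variables $Y_N$ and $\varsigma_N/n-1$ are bounded uniformly in $N$, and vanish unless $|X_n|<z_*\sqrt n$. Under $\P_{\mu/\sqrt n}$, this event has probability at most $e^{-(|\mu|-z_*)_+^2/2}$. Brownian motion crosses a smooth boundary as soon as it hits it, so Donsker's theorem gives
\begin{equation}\label{eq:donsker}
(\varsigma_N/n,\,Y_N,\,X_{An}/\sqrt n)\text{ under }\P_{\mu/\sqrt n}\ \Longrightarrow\ (\varsigma,Y,B_A)\text{ under }\mathbf P_\mu\enspace.
\end{equation}
By dominated convergence,
\[
\sqrt n\,\Mw[Y_N^2]\to w(0)\mathsf v_A,\qquad\Mw[\varsigma_N-n]/\sqrt n\to w(0)\mathsf c_A\enspace.
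\]
Screen the output $Y_N/\mathsf c_A$ during the first $n$ tosses. The squared price of the resulting probe is at most
\[
\frac{w(0)\mathsf v_A\,(w(0)\mathsf c_A+Ck)}{(1-Ck^{-2})\,\mathsf c_A^2}+o(1)\enspace,
\]
where $C$ does not depend on $k$ or $A$. By \eqref{eq:ratio}, we can fix $k$ and then $A$ so that, for large $N$,
\begin{equation}\label{eq:price}
a\mapsto\E_a[Y_N]/\mathsf c_A\ \text{ is represented at price at most }(1+\eps/3)z_*w(0)\enspace.
\end{equation}

\subsubsection{Exact telescoping}

It remains to assemble these probes without creating any bias. Put
\[
r_N(z)=\E[Y_N\mid X_N=z\sqrt N]/\mathsf c_A,\qquad r(z)=\mathbf E_0[Y\mid B_{2A}=z\sqrt{2A}]/\mathsf c_A\enspace.
\]
Writing $P_m(x)=\P_0(X_m=x)$, we have
\[
\mathsf c_A\,r_N(z)=\E_0\big[Y_NP_{N-An}(z\sqrt N-X_{An})\big]\big/P_N(z\sqrt N)\enspace.
\]
The same formula holds for $r$ with normal densities, so $r$ is continuous and odd. By \eqref{eq:donsker} and the local limit theorem, $r_N-r\to0$ uniformly over bounded sets of possible values. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives
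\[
|r_N(z)|\le C\,\P(|X_n|<z_*\sqrt n\mid X_N=z\sqrt N)\le Ce^{-cz^2}\enspace,
\]
and $r$ inherits this bound.

By Wald's identity, $\int r(z)\varphi(z-\mu\sqrt{2A})\,dz=\mu\,\mathbf E_\mu[\varsigma-1]/\mathsf c_A$. Subtract the same identity at $-\mu$, and integrate against $d\mu/\mu$ on $(0,\infty)$. By \eqref{eq:D} and Fubini's theorem,
\begin{equation}\label{eq:norm}
\int_\R r(z)D(z)\,dz=1\enspace.
\end{equation}
Define the odd $C^2$ function
\[
\Phi(z)=2\int_0^ze^{s^2/2}\int_s^\infty e^{-t^2/2}r(t)\,dt\,ds\enspace.
\]
It solves $z\Phi'-\Phi''=2r$, and \eqref{eq:norm} says that $\Phi(+\infty)=1$. The functions $\Phi'$, $\Phi''$ and $\Phi-\mathrm{sign}$ are all $O(e^{-cz^2})$.

Let $\phi_N(a)=\E_a[\Phi(X_N/\sqrt N)]$. Then $N(\phi_N-\phi_{N-1})(a)=\E_a[d_N(X_N/\sqrt N)]$, where
\[
d_N(z)=N\,\E\big[\Phi(z)-\Phi(X_{N-1}/\sqrt{N-1})\,\big|\,X_N=z\sqrt N\big]\enspace.
\]
Under this conditioning, $X_{N-1}/\sqrt{N-1}-z$ is bounded by $C/\sqrt N$. Its mean is $z(\sqrt{1-1/N}-1)$ and its variance is $(1-z^2/N)/(N-1)$. By Taylor's formula, $|d_N(z)|\le Ce^{-cz^2}$, and $d_N\to(z\Phi'-\Phi'')/2=r$ uniformly on bounded sets. Consequently
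\[
\sup_z\,(1+|z|)^3\,|d_N(z)-r_N(z)|\to0\enspace.
\]

Write $d_N=r_N+(d_N-r_N)$, and use \eqref{eq:price} for the first term and {\bf(S)} for the second. For $N$ larger than some $N_0$, the function $\phi_N-\phi_{N-1}$ is represented with $\tau\le N$ at price at most $(1+\eps/2)z_*w(0)/N$. The function $\phi_{N_0}$ has a finite price. Finally, {\bf(S)} and Lemma~\ref{lem:bias} show that $1-2\E_a[\Psi_{M,1/2}(R_M)]-\phi_M(a)$ has price $O(1)$. Adding these prices gives $(1+\eps/2)z_*w(0)\log M+O(1)$, which proves the lemma.

\subsection{Conclusion of the proof of Theorem \ref{thm:rates}}

\subsubsection*{Upper bounds}

Apply Lemma~\ref{lem:protocol} with a slightly larger $\beta$ and a small $\eps$. If the protocol has not ended at time $T$, output $0$. In the uniform problem, $F$ is Lipschitz and known outside $[\iota,1-\iota]$. Extending the estimator from the grid therefore adds an error $O(1/T)$.

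\subsubsection*{Lower bounds}

If two laws are within total variation distance $1/3$, every test between them errs with probability at least $1/3$ under one of them. So it suffices to find an element of $\V_\delta$ whose trajectory is that close in law to the one under $\nu_0$, and whose c.d.f. differs from $F_0$ by more than $2T^{-\beta}$ at the relevant point.

We use the monotone coupling. Drive two walks, started at the same site, by the same uniform variables. If all forces applied to the first are at least as large as all forces applied to the second, the first never passes below the second.

If $\ku\ge1$, put $n=T$. Otherwise, fix $\ku<s'<s''<1$ and put $n=\lceil T^{s''}\rceil$. In this case $\Lambda\subset[\lambda^*(-s'),\lambda^*(s')]$. By the coupling and \cite{KKS}, under $\nu_0$ the walk leaves $[-n,n]$ by time $T$ with probability $o(1)$, uniformly over protocols. Stopping it at this exit changes the total variation distance by $o(1)$. By Pinsker's inequality, it is enough to make $\mathrm{KL}(g)$ a small constant for the stopped trajectory, for which $m_x=0$ outside $[-n,n]$.

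First apply Lemma~\ref{lem:bump} with $y_0=0$ and $h=d$. It gives $\mathrm{KL}(g)\le C\Delta^2n$, so we may take $\Delta=cn^{-1/2}$. Letting $s''\downarrow\ku$ when $\ku<1$, this settles the case $\kl\le1/2$.

Suppose now that $\kl>1/2$. By reflection, assume $\kl=\kappa(\lambda_-)$ with $\lambda_-=\min\Lambda$. Fix $1/2<s<\kl$ and put
\[
W_x=\sum_{j\ge0}\prod_{i=1}^je^{-\lambda_-}\rho_{x+i}\enspace.
\]
By the coupling and ellipticity, each visit to $x$ is the last one with conditional quenched probability at least $c/W_x$. Hence $\E_\omega[m_x^s]\le CW_x^s$. The variable $W_x$ is independent of $\vartheta_x$ and has a finite $s$-th moment. Lemma~\ref{lem:bump} with $y_0=0$ and $k\ge s$ gives
\[
\mathrm{KL}(g)\le C\Delta^2nh^{2s-1}\enspace.
\]
We may thus take $h=n^{-1/(2\gamma+2s-1)}$ and $\Delta=ch^\gamma$. Letting $s\uparrow\kl$, and $s''\downarrow\ku$ when $\ku<1$, proves the pointwise statement.

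The pointwise bound applies to the uniform loss as well. It remains to obtain the cap $\gamma/(2\gamma+1)$. Take $k=1$ and $\lfloor d/h\rfloor$ intervals of length $2h$ with disjoint interiors in $[-d,d]$. By Lemma~\ref{lem:bump}, the corresponding divergences sum to at most $C\Delta^2\sum_x\E^{\nu_0}[m_x]=C\Delta^2T$. Whatever the protocol, one of them is at most $C\Delta^2Th$. The choice $h=T^{-1/(2\gamma+1)}$, $\Delta=ch^\gamma$ concludes the proof.

\subsection{Conclusion of the proof of Theorem \ref{thm:exact}}

\subsubsection*{Lower bound}

We use the van Trees inequality \cite{GL}: in a regular model whose Fisher information is at most $I$ on $[-t,t]$, every estimator of $\theta$ has maximal quadratic risk at least $(I+\pi^2/t^2)^{-1}$. Given the auxiliary variable, our likelihood is a positive polynomial in $\theta$ on a finite set of paths, so the model $(p_\theta)$ is regular. By \eqref{eq:shift} and Lemma~\ref{lem:sharp}, for every $\delta>0$,
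\[
\liminf_{T\to\infty}\frac{T\,\mathcal R_T(\delta)^2}{\log^2T}\ge\frac14\Big(\int\chi\Big)^2\Big(\frac1{8z_*^2p_0(0)^2}+\frac{\pi^2}{K^2}\Big)^{-1}\enspace.
\]
Let $K\to\infty$ and $\int\chi\to1/\gamma$. The right-hand side tends to $2z_*^2p_0(0)^2/\gamma^2$.

\subsubsection*{Upper bound}

By ellipticity, a force $\pm3\log T$ produces the intended step except with probability $O(T^{-3})$. Our estimator takes values in $[0,1]$. Treating such steps as deterministic therefore changes its quadratic risk by $O(T^{-2})$. Each toss is followed by a forced return, and each probe by a forced step to the right. So a probe takes at most $2(\tau+1)$ steps.

Take $M=\lfloor(T/\log^{3/2}T)^{1/\gamma}\rfloor$. Run the probe of Lemma~\ref{lem:probe} at the first
\[
n=\Big\lfloor\frac{(1-\eps)T}{2\,\Mw[\tau+1]}\Big\rfloor
\]
non-negative sites. Since $M=o(T)$, we have $n\to\infty$. The variables $2(\tau+1)$ at these sites are i.i.d. and bounded by $2(M+1)$, and their sum has mean at most $(1-\eps)T$. By the Chernoff bound, the sum exceeds $T$ with probability at most $e^{-c\eps^2T/M}=o(1/T)$. In that case, output $0$.

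Otherwise, output the projection on $[0,1]$ of $(1-\bar Y)/2$, where $\bar Y$ is the mean of the $n$ outputs. By Lemma~\ref{lem:bias}, the bias of $(1-\bar Y)/2$ is $O(M^{-\gamma/2})=o(\log T/\sqrt T)$. Its variance is at most
\[
\frac{\Mw[Y^2]}{4n}\le(1+o(1))\,\frac{(1+\eps)^2}{1-\eps}\,\frac{z_*^2w(0)^2\log^2T}{2\gamma^2T}\enspace,
\]
uniformly on $\V_\delta$. Recall that $w(0)=2p_0(0)+C\delta$ and $p_0(0)=u(1-u)f_0(u)$. Letting $\eps$ and then $\delta$ tend to $0$ matches the lower bound.

\subsection{Proof of Theorem \ref{thm:tail}}

There are at most $T^{1-s}$ sites with $m_x\ge T^s$. For the converse, fix $s<s_1<s_2<s'<1/\gamma$ and a non-zero $\chi$ as in \eqref{eq:gT}. Put
\[
\Pi_T=\frac1T\sum_x\E^{\nu_0}\big[m_x\one_{T^s\le m_x\le T^{s'}}\big]\enspace.
\]
By \eqref{eq:crude}, $G_x^2=o(m_x)$ uniformly over $m_x\notin[T^s,T^{s'}]$. By \eqref{eq:site}, $G_x^2\le Cm_x$ in all cases. Lemma~\ref{lem:info} gives
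\[
\mathrm{KL}(Kg_T/\sqrt T)\le K^2(C\Pi_T+o(1))\enspace.
\]
Suppose that $\Pi_T\to0$ along a subsequence. Then the two-point argument and \eqref{eq:shift} bound the maximal quadratic risk below by $cK^2\log^2T/T$ along it, for every $K$, with $c$ independent of $K$. This contradicts the assumption. Hence $\liminf\Pi_T>0$, and the mean number of sites with $m_x\ge T^s$ is at least $cT^{1-s'}$ for large $T$. Letting $s'\downarrow s$ completes the proof.

\begin{thebibliography}{99}\small

\bibitem{AE} O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142, 2004.

\bibitem{AD} P. Andreoletti and R. Diel. DNA unzipping via stopped birth and death processes with unknown transition probabilities. \emph{Appl. Math. Res. Express}, 2012.

\bibitem{BCMM} V. Baldazzi, S. Cocco, E. Marinari and R. Monasson. Inference of DNA sequences from mechanical unzipping: an ideal-case study. \emph{Phys. Rev. Lett.} 96, 2006.

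\bibitem{Bre} L. Breiman. First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp.}, 1967.

\bibitem{BDM} M. Broadie, Y. Du and C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57, 2011.

\bibitem{Che} A. A. Chernov. Replication of a multicomponent chain by the lightning mechanism. \emph{Biophysics} 12, 1967.

\bibitem{CFLLM} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. \emph{Stochastic Process. Appl.} 124, 2014.

\bibitem{Dav} B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.} 43, 1976.

\bibitem{DL} R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. \emph{Stochastic Process. Appl.} 128, 2018. arXiv:1606.03848.

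\bibitem{FLM} M. Falconnet, D. Loukianova and C. Matias. Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment. \emph{Math. Methods Statist.} 23, 2014.

\bibitem{GH} M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 2019.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{HLM} A. Havet, M. Lerasle and \'E. Moulines. Density estimation for RWRE. arXiv:1806.05839.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{KM} E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist. Assoc.} 53, 1958.

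\bibitem{KKS} H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30, 1975.

\bibitem{LK} J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

\bibitem{LV} J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}, 2021.

\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.

\bibitem{She} L. A. Shepp. A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38, 1967.

\bibitem{WBHJT} Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. \emph{NeurIPS}, 2022.

\bibitem{Rep} Replication counts for estimating a distribution of means. arXiv:2612.50815.

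\bibitem{Cur} Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

\end{thebibliography}

\end{document}
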